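# REPLAY LAWS: CLASSIFYING THE WORST-CASE COST OF DETERMINISTIC MEMORY REPAIR VIA HILBERT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Removing one entry from an agent's memory often removes others, such as the summaries written from it. The known replay bound for finding and certifying a minimum repair, $\binom{m+k}{k}$ for $k$ deletions and $m$ retrieved records, then fails. We ask which bounds can replace it under an arbitrary deletion rule. Assume deterministic replay, read-only memory, deletion-stable rankings, and black-box outcomes. We prove that a finite-valued function of $m$ is the worst-case replay count of some class of stores if and only if it is a nondecreasing Hilbert function of a standard graded algebra. Every such function already arises from forests of summaries with one deletion. For $k$ deletions that cascade through provenance, the worst case is exactly $\binom{am+k}{k}$ when derivations use at most $a$ sources, and exactly $\binom{m+fk}{fk}$ when each source supports at most $f$ records. For $T$ reads of fixed width $q$, every finite law keeps its leading term as $T$ grows, with $m=qT$.

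## 1 INTRODUCTION

Agents store conclusions as well as observations. Reflections are written from earlier memories, and hierarchical indexes hold summaries of summaries (Park et al., 2023; Sarthi et al., 2024). When a bad entry is removed, the entries that depend on it are withdrawn too (Zhao et al., 2026).

WitRepair (Anonymous, 2026) studies repair when records are deleted one by one. It groups deletions that produce the same trace, so that one replay settles a whole group. With $T$ reads of width $q$ and at most $k$ deletions, there are at most $\binom{qT+k}{k}$ groups, however large the store is.

One summary is enough to break this bound. Let $s$ summarize the notes $x$ and $y$, and let a top-1 query rank $(s,x,p)$, where $p$ is unrelated. The intact store returns $s$. Deleting $y$ withdraws $s$ and returns $x$. Deleting $x$ returns $p$. There are three classes where the bound allows two. Under the ranking $(s,p)$, deleting $x$ and deleting $y$ are equivalent, so unique minimum representatives are lost as well.

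Each way of deleting, whether by cascade, by author, or under quotas, has its own worst-case replay count. We call this count, as a function of the number $m$ of records requested during a run, its *replay law*. *Which functions are replay laws?*

We answer this for deterministic, read-only agents with deletion-stable rankings. First, the finite-valued replay laws are exactly the nondecreasing Hilbert functions. The model has no algebraic structure, yet its counts obey Macaulay's growth inequality, and monotonicity is the only further constraint. Second, restricting the agent to $T$ reads of fixed width $q$ preserves the leading term. Third, we compute the exact laws of cascades with bounded derivation size and with bounded fan-out. The first parameter multiplies $m$ in WitRepair's formula, and the second multiplies $k$.

## 2 PROBLEM FORMULATION

**Stores and deletion rules.** A *store* has a finite set $M$ of records and a finite nonempty set of legal interventions. An intervention $Z$ has a known cost and a known *effect* $R(Z)\subseteq M$, the set of records it removes. Any repair budget is part of what is legal. We write $\mathcal F$ for the family of effects. A *deletion rule* is any nonempty class of stores, usually of unbounded size. WitRepair's rule allows any set of at most $k$ actionable records.

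**Retrieval model.** A *read* specifies an ordered list of distinct records and a width $w\ge1$. It returns the first $w$ listed records outside $R(Z)$, or all of them if fewer survive. The agent is deterministic, does not write to memory, and sees the intervention only through these returns. Its *trace* is the sequence of returns. An *$m$-agent* has widths summing to at most $m$ in every run.

WitRepair's agents are $qT$-agents. Lists that omit records are a convenience: a full ranking can imitate one by placing $w$ undeletable padding records after it.

**Repair and replay law.** A replay reveals the trace, the lists that were read, and a success label. The label is an arbitrary, unknown function of the trace. The task is to return a cheapest successful legal intervention, or to report that none exists. Define

$$H_{\mathcal F}(m)=\max_{m\text{-agents}}\#\{\text{traces produced by }R\in\mathcal F\},\qquad H(m)=\sup_{\text{stores of the rule}}H_{\mathcal F}(m). \tag{1}$$

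The function $H$ is the rule's *replay law*. It is *finite* if all its values are finite.

**Provenance cascades.** A *cascade store* has a finite set of sources. Each record has a nonempty family of *derivations*, which are sets of sources. An intervention deletes a set $Z$ of at most $k$ sources at cost $|Z|$, and

$$R(Z)=\{u\in M: Z\text{ meets every derivation of }u\}. \tag{2}$$

In a *summary forest*, the records are the nodes of a rooted forest and the sources are its leaves. The only derivation of a node is the set of leaves at or below it. Deleting a leaf thus removes it and its ancestors.

## 3 SEARCH WITHOUT CANONICAL REPRESENTATIVES

### 3.1 GUARDS ON EFFECTS

View each read as scanning its list until it has enough survivors or the list ends. For a trace $\tau$, let $S_\tau$ contain the scanned records that survived and $D_\tau$ those that did not. An intervention $Z$ produces $\tau$ exactly when

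$$D_\tau\subseteq R(Z)\quad\text{and}\quad S_\tau\cap R(Z)=\varnothing. \tag{3}$$

This is WitRepair's guard, applied to the effect of $Z$. The set $D_\tau$ need not be the effect of any intervention, so it cannot serve as a representative.

### 3.2 COST-ORDERED CERTIFICATION

The search repeatedly replays a cheapest legal intervention that satisfies no stored guard, and stores the new guard. It stops at the first success, or when every intervention is covered. The failed guards form the certificate. Appendix B shows how to choose the next intervention in a cascade store without enumerating all source sets.

## 4 THEORY

Every statement below assumes the model of Section 2. Appendix A contains the proofs.

**Proposition 1 (The law is the replay complexity).** *On a store with effects $\mathcal F$, the search of Section 3.2 solves the repair task for any $m$-agent with at most $H_{\mathcal F}(m)$ replays. Any deterministic algorithm that is correct for all labelings needs $H_{\mathcal F}(m)$ replays for some $m$-agent and labeling.*

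Here the run that revealed the incident counts as a replay.

For $m\ge1$, every positive integer $N$ has a unique *$m$-th Macaulay expansion*

$$N=\sum_{i=j}^{m}\binom{b_i}{i},\qquad b_m>\dots>b_j\ge j\ge1.\qquad\text{Put}\quad N^{\langle m\rangle}=\sum_{i=j}^{m}\binom{b_i+1}{i+1}. \tag{4}$$

A *standard graded algebra* is a polynomial ring over a field, in finitely many variables of degree one, modulo a proper homogeneous ideal. Its *Hilbert function* gives the dimension of each graded piece.

**Theorem 1 (Classification of replay laws).** *For $h:\{0,1,\dots\}\to\{1,2,\dots\}$, the following are equivalent.*

1. *$h$ is the replay law of a deletion rule.*
2. *$h$ is the replay law of a class of summary forests with budget $k=1$.*
3. *$h(0)=1$ and $h(m)\le h(m+1)\le h(m)^{\langle m\rangle}$ for all $m\ge1$.*
4. *$h$ is nondecreasing and is the Hilbert function of a standard graded algebra.*

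*Moreover, a replay law $H$ is finite as soon as $H(1)$ is finite.*

The equivalence of 3 and 4 is Macaulay's theorem. Our contribution is their equivalence with 1 and 2. For necessity, we split the effects according to whether one record survives and show that this step preserves Macaulay's inequality. For sufficiency, we turn extremal sets of monomials into forests.

**Corollary 1 (Sharp extrapolation).** *Let $H$ be a finite replay law.*

*(a) Let $s\ge1$ and $H(s)\le N$, where $N=\sum_i\binom{b_i}{i}$ is the $s$-th Macaulay expansion. Then for all $t\ge0$,*

$$H(s+t)\le\sum_i\binom{b_i+t}{i+t}. \tag{5}$$

*For every $s,t,N$, a single summary forest with budget one satisfies the hypothesis and attains Eq. 5.*

*(b) For large $m$, $H(m)$ is a polynomial with leading term $e\,m^d/d!$, where $e$ is a positive integer. With $L=H(1)$, every $m\ge0$ satisfies*

$$\binom{m+d}{d}\le H(m)\le\binom{m+L-1}{L-1}. \tag{6}$$

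WitRepair's binomial is therefore extremal in two ways. It is the largest law with its value at $m=1$, and the smallest law with its degree.

**Theorem 2 (Fixed retrieval width).** *Consider a rule with finite law $H$, and let $L,d,e$ be as above. Let $Q(q,T)$ be its worst-case trace count for agents making at most $T$ reads, all of width $q$. Then $Q(1,T)=H(T)$, and for $T\ge L-1$,*

$$H\big(q(T-L+1)\big)\le Q(q,T)\le H(qT). \tag{7}$$

*In particular, for fixed $q$, $\;Q(q,T)=\big(1+O(1/T)\big)\,e\,(qT)^d/d!$.*

The idea is that a wide read loses ground to narrow reads only when it discovers a deletion. A run makes at most $L-1$ informative discoveries.

**Theorem 3 (Exact laws for cascades).** *Let $a,f,k\ge1$.*

*(a) The cascade stores with budget $k$ whose derivations have at most $a$ sources have replay law*

$$H(m)=\binom{am+k}{k}. \tag{8}$$

*Records may have any number of derivations, and sources may support any number of records.*

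*(b) The cascade stores with budget $k$ in which each source occurs in the derivations of at most $f$ records have replay law*

$$H(m)=\binom{m+fk}{fk}. \tag{9}$$

*Summary forests with at most $f$ levels attain it.*

A minimum repair of size $k$ is certified by its own label and the labels of the classes reachable with budget $k-1$. In case (a), this takes at most $1+\binom{am+k-1}{k-1}$ labels.

When records have no alternative derivations, one read and one deletion decide whether the cost is independent of store size.

**Proposition 2 (Finiteness test).** *Fix a class of provenance structures in which every record has exactly one derivation. Let $L_k$ be the value at $m=1$ of its law with budget $k\ge1$. If $L_1=r+1$ is finite, then $L_k\le1+k+\dots+k^r$. Hence the laws for all budgets are finite if and only if $L_1$ is finite.*

## 5 ANALYTIC COMPARISONS

This section evaluates the formulas. We ran no agent experiments.

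Table 1: **Exact worst-case replay counts at $m=12$.** For three top-4 reads, these values are upper bounds.

| Deletion rule | $k=1$ | $k=2$ | $k=3$ |
|---|---:|---:|---:|
| Individual records (WitRepair) | 13 | 91 | 455 |
| Derivation size $a\le2$ | 25 | 325 | 2,925 |
| Derivation size $a\le4$ | 49 | 1,225 | 20,825 |
| Fan-out $f\le2$ | 91 | 1,820 | 18,564 |
| Fan-out $f\le4$ | 1,820 | 125,970 | 2,704,156 |

**Bounded derivations preserve the degree.** With derivation size $a$, one deletion may remove arbitrarily many records, so WitRepair's bound gives nothing independent of store size. The true law still has degree $k$. Bounding only the fan-out gives degree $fk$.

**Ordinary summaries incur the factor $a^k$.** For $a\ge2$, take $n=m-k(a-2)\ge k$ disjoint blocks of $a$ notes, with one summary per block. Delete one note from each of $k$ blocks. An agent can test every summary and then every note in the affected blocks. It meets $n-k+k(a-1)=m$ survivors and separates $a^k\binom nk$ interventions. By Lemma 1 below, this matches the leading term of Eq. 8.

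**One value controls the later ones.** Suppose a rule has $H(4)\le20=\binom64+\binom43+\binom22$. Treating twelve records as three groups of four gives $H(12)\le20^3=8000$. Eq. 5 gives the best possible bound, $\binom{14}{12}+\binom{12}{11}+\binom{10}{10}=104$. The hypothesis concerns all 4-agents, so a count measured on one agent does not suffice.

## 6 RELATED WORK

**Memory repair and provenance.** The closest work is WitRepair (Anonymous, 2026). We take from it the replay model, the guards, the expansion of a run into membership tests, and the adversary argument in Proposition 1. Its bound is the case $a=1$ or $f=1$ of our cascade formulas. Cascade repair starts from sources already known to be faulty (Zhao et al., 2026; Wang et al., 2026; Chae et al., 2026). MemSurgeon traces a contaminated group from an alarm and validates the repair statistically (Sui et al., 2026). We instead count the replays needed to exclude every cheaper intervention. Our derivations are the witnesses of why-provenance (Buneman et al., 2001).

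**Counting leaves of decision trees.** Bhaskar (2021) counts realized leaves of trees of bounded total depth. He proves a Sauer–Shelah bound and shows that the polynomial growth exponent is an integer, a fact also obtained by Freitag and Mubayi. Our trees are charged only for surviving records. The upper bound in Eq. 6 also follows from the Pascal recursion used there and in WitRepair, and the integer degree parallels Bhaskar's theorem. Theorem 1 goes further by giving the sharp constraint between consecutive values and realizing every sequence that meets the constraints.

**Hilbert functions in combinatorics.** Macaulay (1927) characterized Hilbert functions; see Stanley (1978). Eliahou & Mazumdar (2020) apply his theorem to sumsets by building a graded algebra from addition. A general store offers no such operation, and we use an induction modeled on proofs of the Kruskal–Katona theorem (Daykin, 1974). Our converse uses the classical idea of lifting a set of monomials to lattice points (Geramita et al., 1983).

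**Set pairs and chains.** The upper bound in Eq. 8 can also be derived from the skew Bollobás theorem of Frankl (1982) and Kalai (1984). Lemma 4 uses the standard triangular polynomial argument from that subject (Babai & Frankl, 1992). Proposition 2 uses the pigeonhole construction of Erdős & Rado (1952). Its qualitative content corresponds to the closure of model-theoretic equations under disjunction (Pillay & Srour, 1984).

## 7 CONCLUSION

For deterministic, read-only agents with deletion-stable rankings, the finite worst-case replay laws are exactly the nondecreasing Hilbert functions. WitRepair's binomial is an extremal member of this family, and two natural cascade rules have equally explicit laws.

The classification concerns classes of stores and the total number of requested records. We have not characterized the functions arising from a single store. For a fixed width $q\ge2$, we determine the leading term but not the exact count. Cascades that rewrite derived records also lie outside the model.

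## AI USE STATEMENT

An AI system produced the results and text of this paper. The proofs have not been machine-checked.

## A PROOFS AND STRUCTURAL DETAILS

### A.1 Test trees and replay complexity

A *test tree* is a finite binary tree whose internal nodes are labeled by records. At a node labeled $u$, an effect $R$ takes the *delete edge* if $u\in R$ and the *survive edge* otherwise. The *load* is the largest number of survive edges on a root-to-leaf path.

The tree is *reduced* for $\mathcal F$ if every leaf is reached by some member of $\mathcal F$. Labels along a path of a reduced tree are distinct. Any tree can be reduced by removing unreached branches and suppressing nodes with one child. This keeps the reached leaves and adds no survive edge to their paths.

**Lemma 1.** *$H_{\mathcal F}(m)$ is the largest number of leaves in a reduced tree of load at most $m$. An agent using only width-one reads attains it.*

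*Proof.* Given an $m$-agent, expand each read into the tests made while scanning its list. The returns determine the test outcomes and conversely, so traces correspond bijectively to reached leaves. Every survive edge returns a record, so reached paths have at most $m$ survive edges. Reducing this tree proves one inequality.

Conversely, take a reduced tree of load at most $m$. At an internal node, the agent lists the labels along the all-delete path from that node and reads with width one. If a record is returned, the agent moves to the survive child of that record's node. Otherwise it moves to the leaf at the end of the path. It halts at leaves.

Before read number $j$, the agent has crossed $j-1$ survive edges and stands at a node with a survive child. Hence $j\le m$. Different leaves give different traces. ∎

It follows that $H_{\mathcal F}(0)=1$, and that $H_{\mathcal F}(m)$ is nondecreasing in $m$ and under enlargement of $\mathcal F$. Write

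$$\mathcal F^u=\{R\in\mathcal F:u\notin R\},\qquad \mathcal F_u=\{R\in\mathcal F:u\in R\}.$$

For $|\mathcal F|\ge2$ and $m\ge1$, splitting a tree at its root gives

$$H_{\mathcal F}(m)=\max_u\big\{H_{\mathcal F^u}(m-1)+H_{\mathcal F_u}(m)\big\}, \tag{10}$$

where $u$ ranges over records for which both families are nonempty.

**Proof of Proposition 1.** Eq. 3 says that $R(Z)$ answers every test on the path of $\tau$ as recorded, so it characterizes the class of $\tau$. Each replay of the search therefore produces a new trace. At the first success, every cheaper intervention satisfies a failed guard. This proves correctness and the upper bound.

For the lower bound, take an agent attaining $H_{\mathcal F}(m)$ and label every trace a failure. Suppose an algorithm stops without observing some trace of a legal intervention. Relabeling that trace a success leaves its observations unchanged and makes its answer wrong. ∎

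### A.2 Macaulay's inequality for trace counts

Order the degree-$m$ monomials in $y_0,y_1,\dots$ colexicographically: $\mu$ precedes $\nu$ if $\mu$ has the smaller exponent at the largest index where they differ. Replacing a factor $y_i$, $i\ge1$, by $y_0$ moves a monomial earlier.

Let $I_m(N)$ be the set of the first $N$ monomials of degree $m$. The *shadow* $\partial W$ of a set $W$ of degree-$m$ monomials consists of their divisors of degree $m-1$. Put $\partial_m(N)=|\partial I_m(N)|$. This is nondecreasing in $N$, and $\partial_1(N)=\partial_m(1)=1$.

We use Macaulay's theorem in the following standard forms (Macaulay, 1927; Stanley, 1978, §2). Here $m,N,N'\ge1$.

- **(M1)** The set $\partial I_m(N)$ is an initial segment. Every set $W$ of $N$ degree-$m$ monomials has $|\partial W|\ge\partial_m(N)$.
- **(M2)** $\partial_{m+1}(N')\le N$ if and only if $N'\le N^{\langle m\rangle}$. In particular, $N^{\langle m\rangle}$ is nondecreasing in $N$.
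- **(M3)** A sequence $h$ of positive integers is the Hilbert function of a standard graded algebra if and only if $h(0)=1$ and $h(m+1)\le h(m)^{\langle m\rangle}$ for all $m\ge1$.

**Lemma 2.** *For integers $m,\alpha,\beta\ge1$,*

$$\partial_{m+1}(\alpha+\beta)\le\max\{\alpha,\ \partial_m(\alpha)+\partial_{m+1}(\beta)\}.$$

*Proof.* Let $U=I_m(\alpha)$, and let $V$ consist of the first $\beta$ monomials of degree $m+1$ in $y_1,y_2,\dots$. The set $W=y_0U\cup V$ has $\alpha+\beta$ elements, and

$$\partial W=U\cup y_0\,\partial U\cup\partial V.$$

Each member of $y_0\,\partial U$ arises from a member of $U$ by replacing one factor with $y_0$, so it lies in $U$. Conversely, each member of $U$ divisible by $y_0$ lies in $y_0\,\partial U$. Thus $U$ is the disjoint union of $y_0\,\partial U$ and the set $U'$ of its members not divisible by $y_0$. In particular $|U'|=\alpha-\partial_m(\alpha)$.

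Both $U'$ and $\partial V$ are initial segments of the degree-$m$ monomials in $y_1,y_2,\dots$, the latter by (M1). One therefore contains the other, and

$$|\partial W|=\partial_m(\alpha)+\max\{\alpha-\partial_m(\alpha),\ \partial_{m+1}(\beta)\}.$$

Applying (M1) to $W$ finishes the proof. ∎

**Lemma 3.** *Every store satisfies $\partial_{m+1}\big(H_{\mathcal F}(m+1)\big)\le H_{\mathcal F}(m)$ for all $m\ge0$.*

*Proof.* We induct on $|\mathcal F|$, for all $m$ at once. If $m=0$ or $|\mathcal F|=1$, both sides equal one. Otherwise choose $u$ attaining Eq. 10 at $m+1$. Then $H_{\mathcal F}(m+1)=\alpha+\beta$, where

$$\alpha=H_{\mathcal F^u}(m),\qquad \beta=H_{\mathcal F_u}(m+1).$$

Since $\mathcal F^u\subseteq\mathcal F$, we have $H_{\mathcal F}(m)\ge\alpha$. Using the same $u$ in Eq. 10 at $m$, and then the induction hypothesis for both parts, gives

$$H_{\mathcal F}(m)\ge H_{\mathcal F^u}(m-1)+H_{\mathcal F_u}(m)\ge\partial_m(\alpha)+\partial_{m+1}(\beta).$$

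Lemma 2 now yields $H_{\mathcal F}(m)\ge\partial_{m+1}(\alpha+\beta)$. ∎

### A.3 Realization by summary forests

To realize a prescribed law, we need an upper bound that holds against all agents.

**Lemma 4.** *Let $X\subseteq\mathbb R^n$ and $\mathcal F=\{R_x:x\in X\}$. Suppose each record $u$ has a set $G_u$ of polynomials of degree at most $a$, such that $u\in R_x$ exactly when all members of $G_u$ vanish at $x$. Then $H_{\mathcal F}(m)$ is at most the dimension of the space of functions on $X$ given by polynomials of degree at most $am$.*

*Proof.* Take a reduced tree of load at most $m$. Order its leaves so that, at every node, those below the survive edge come first. For each leaf $\lambda$, choose $x_\lambda$ whose effect reaches it.

For each survive edge on the path to $\lambda$, leaving a node labeled $u$, choose $g\in G_u$ with $g(x_\lambda)\ne0$. Let $p_\lambda$ be the product of these polynomials. It has degree at most $am$, and $p_\lambda(x_\lambda)\ne0$.

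If $\lambda$ precedes $\lambda'$, their paths split at a record that survives at $x_\lambda$ and is deleted at $x_{\lambda'}$. Hence $p_\lambda(x_{\lambda'})=0$. The matrix $\big(p_\lambda(x_{\lambda'})\big)$ is triangular with nonzero diagonal, so the $p_\lambda$ are linearly independent on $X$. ∎

A *down-set* is a subset of $\mathbb Z_{\ge0}^n$ closed under decreasing coordinates. Write $|\gamma|=\sum_i\gamma_i$.

**Lemma 5.** *For every finite nonempty down-set $\Gamma\subset\mathbb Z_{\ge0}^n$, there is a summary forest with at most $n$ levels and budget one such that*

$$H_{\mathcal F}(m)=\#\{\gamma\in\Gamma:|\gamma|\le m\}\qquad\text{for all }m\ge0.$$

*Its effects are indexed by $\Gamma$, and one test tree identifies every $\gamma$ using exactly $|\gamma|$ survive edges.*

*Proof.* Regard the members of $\Gamma$ as words, and let $\gamma^*$ be the lexicographically largest. The records are the nonempty prefixes of members of $\Gamma$ that are not prefixes of $\gamma^*$. Under extension they form a forest, possibly empty, with leaf set $\Gamma\setminus\{\gamma^*\}$.

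Let $R_\gamma$ be the set of records that are prefixes of $\gamma$. Deleting the leaf $\gamma$ has effect $R_\gamma$, and deleting nothing has effect $R_{\gamma^*}=\varnothing$.

*Upper bound.* A record $(w_1,\dots,w_i)$ belongs to $R_\gamma$ exactly when $x_1-w_1,\dots,x_i-w_i$ all vanish at $\gamma$. So Lemma 4 applies with $X=\Gamma$ and $a=1$. The polynomials of degree at most $m$ are spanned by the products $\prod_i\binom{x_i}{\beta_i}$ with $|\beta|\le m$. Such a product is nonzero at $\gamma\in\Gamma$ only if $\beta\le\gamma$ coordinatewise, which forces $\beta\in\Gamma$. The dimension is therefore at most the stated count.

*Lower bound.* We determine the coordinates of $\gamma$ in order. Given $\gamma_1,\dots,\gamma_{i-1}$, the possible values of $\gamma_i$ form an interval $\{0,\dots,c\}$, because $\Gamma$ is a down-set.

Test $(\gamma_1,\dots,\gamma_{i-1},j)$ for $j=0,\dots,c-1$, stopping at the first deleted record. If none is deleted, then $\gamma_i=c$. Each tested word is a record, since a prefix of $\gamma^*$ always ends with the largest available value. This stage uses exactly $\gamma_i$ survive edges.

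Reduce the resulting tree for $\{R_\gamma:|\gamma|\le m\}$. It then has load at most $m$ and the required number of leaves, so Lemma 1 applies. ∎

**The extremal forests.** Given $t,N\ge1$, choose $n\ge1$ so that $I_t(N)$ involves only $y_0,\dots,y_n$. Let $\Gamma$ consist of the exponent vectors of $y_1,\dots,y_n$ in its members. It has $N$ elements, all with $|\gamma|\le t$. It is a down-set because replacing a factor by $y_0$ moves a monomial earlier.

For $s<t$, the map $\gamma\mapsto y_0^{s-|\gamma|}\prod_i y_i^{\gamma_i}$ injects $\{\gamma\in\Gamma:|\gamma|\le s\}$ into the $(t-s)$-fold shadow of $I_t(N)$. By (M1), the forest $\mathcal F_{t,N}$ supplied by Lemma 5 satisfies

$$H_{\mathcal F_{t,N}}(s)=N\quad(s\ge t),\qquad H_{\mathcal F_{t,N}}(s)\le(\partial_{s+1}\circ\dots\circ\partial_t)(N)\quad(s<t). \tag{11}$$

**Proof of Theorem 1.** Consider any rule with $H(m)$ finite for some $m\ge1$. By Lemma 3 and (M2), each of its stores satisfies

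$$H_{\mathcal F}(m+1)\le H_{\mathcal F}(m)^{\langle m\rangle}\le H(m)^{\langle m\rangle}.$$

Hence $H(m+1)\le H(m)^{\langle m\rangle}$. By induction, finiteness of $H(1)$ implies finiteness of $H$. Together with $H(0)=1$ and monotonicity, this proves $1\Rightarrow3$.

Assume 3, and take the class of forests $\mathcal F_{t,h(t)}$ for $t\ge1$. By (M2) and $\partial_1=1$, we have $\partial_{j+1}(h(j+1))\le h(j)$ for every $j\ge0$. Eq. 11 then shows that the $t$-th forest has count at most $h(s)$ at each $s<t$. At each $s\ge t$ its count is $h(t)\le h(s)$, with equality at $s=t$. The supremum over the class is therefore $h$, which proves $3\Rightarrow2$.

The implication $2\Rightarrow1$ is immediate, and $3\Leftrightarrow4$ is (M3). ∎

**Proof of Corollary 1.** (a) Let $N_t$ be the right side of Eq. 5. That sum is the $(s+t)$-th Macaulay expansion of $N_t$, so $N_{t+1}=N_t^{\langle s+t\rangle}$. Theorem 1 and induction give Eq. 5. By Eq. 11 and (M2), the forest $\mathcal F_{s+t,N_t}$ has count $N_t$ at $s+t$ and count at most $N$ at $s$.

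(b) By Hilbert's theorem, a Hilbert function eventually agrees with a polynomial. Ours is positive and integer-valued, so the $d$-th difference $e$ of that polynomial is a positive integer. The upper bound in Eq. 6 is part (a) with $s=1$ and $N=\binom L1$.

For the lower bound, suppose $H(s)<\binom{s+d}{s}$, which forces $s,d\ge1$. The $s$-th Macaulay expansion of $H(s)$ then has $b_i-i\le b_s-s\le d-1$ for every $i$. Part (a) gives $H(m)=O(m^{d-1})$, a contradiction. ∎

### A.4 Fixed retrieval width

**Proof of Theorem 2.** Lemma 1 gives $Q(1,T)=H(T)$. The upper bound in Eq. 7 holds by definition.

For the lower bound, put $j=T-L+1$. Take a store of the rule and a reduced tree with load at most $qj$ and $H(qj)$ leaves.

Suppose a path takes delete edges at records $u_1,\dots,u_r$, in that order. Since the tree is reduced, for each $i$ some effect contains $u_1,\dots,u_{i-1}$ but not $u_i$. Another effect contains all $r$ records. The width-one read of $(u_1,\dots,u_r)$ thus has $r+1$ outcomes, so $r\le L-1$.

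Now simulate the tree with width-$q$ reads. At an internal node, list the first $q$ labels on its all-survive path, or all of them if there are fewer. The return reveals the status of every listed record. Follow the tree until a delete edge is taken, $q$ survive edges are taken, or a leaf is reached.

At most $L-1$ reads end with a delete edge. Every other read takes $q$ survive edges, except possibly the last, which takes at least one. The load is at most $qj$, so there are at most $j$ of these reads. The agent thus identifies the leaf within $j+L-1=T$ reads.

The asymptotic formula follows from Eq. 7 and Corollary 1(b). ∎

### A.5 Provenance cascades

**Proof of Theorem 3(a).** Identify the sources with distinct nonzero reals. For $x\in\mathbb R^k$, put $\varphi_x(t)=t^k+x_1t^{k-1}+\dots+x_k$. Encode a source set $Z$ with $|Z|\le k$ by the point $x(Z)$ for which

$$\varphi_{x(Z)}(t)=t^{k-|Z|}\prod_{z\in Z}(t-z).$$

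For a derivation $P$, the polynomial $g_P(x)=\prod_{s\in P}\varphi_x(s)$ has degree at most $a$ in $x$. It vanishes at $x(Z)$ exactly when $Z$ meets $P$.

By Eq. 2, Lemma 4 applies with $G_u=\{g_P:P\text{ is a derivation of }u\}$. The polynomials of degree at most $am$ in $k$ variables form a space of dimension $\binom{am+k}{k}$, which proves the upper bound.

For tightness, take sources $1,\dots,am+k$. Create one record for each $a$-subset, with that subset as its only derivation. At each of $m$ width-one reads, the agent lists in lexicographic order the records whose sources all exceed every source returned so far.

If $|Z|=k$, exactly $am$ sources survive, and each read returns the next $a$ of them. The trace then determines $Z$, so there are at least $\binom{am+k}{k}$ traces. ∎

**Proof of Theorem 3(b).** Every effect has at most $fk$ records, so a width-one read has at most $fk+1$ outcomes. Theorem 1 and Eq. 6 give the upper bound.

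For tightness, take $k$ disjoint copies of the forest of Lemma 5 for $\Gamma=\{0,\dots,m\}^f$. The interventions that delete at most one leaf per copy are indexed by $\gamma\in\{0,\dots,m\}^{fk}$. Running the $k$ identifying trees in succession determines $\gamma$ with $|\gamma|$ survive edges. There are $\binom{m+fk}{fk}$ vectors with $|\gamma|\le m$. Reduce the tree for their effects and apply Lemma 1. ∎

**Proof of Proposition 2.** Put $n_{-1}=0$ and $n_t=1+kn_{t-1}$, so that $n_r=1+k+\dots+k^r$. Suppose a width-one read has $N>n_r$ outcomes with budget $k$.

Order the outcomes by list position, with the empty return last if it occurs. Let $Z_j$ produce outcome $j$, and for $j<N$ let $u_j$ be the returned record. Then $Z_j$ meets the derivation of $u_i$ for all $i<j$. For $j<N$, it misses the derivation of $u_j$.

Start with $J_0=\{1,\dots,N\}$. For $t=0,\dots,r$, suppose $|J_t|>n_{r-t}$, and put $j_t=\max J_t$. The set $J_t$ has more than $kn_{r-t-1}$ other indices. Some source $z_t\in Z_{j_t}$ therefore lies in the derivation of $u_i$ for more than $n_{r-t-1}$ of these indices $i$. Let them form $J_{t+1}$. Finally, put $j_{r+1}=\max J_{r+1}$.

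Read the list $(u_{j_{r+1}},\dots,u_{j_1})$ with width one. Deleting nothing returns $u_{j_{r+1}}$. Deleting $z_t$ returns $u_{j_t}$ for $1\le t\le r$. Deleting $z_0$ returns nothing. These are $r+2$ outcomes with budget one, contradicting $L_1=r+1$.

The last claim of the proposition follows from Theorem 1. ∎

### A.6 Why a dimension count is insufficient

Theorem 1 does not follow by describing each store linearly, as in Lemma 4 with $a=1$. The dimension such a description needs is not bounded in terms of $H_{\mathcal F}(1)$.

Take the line–point incidence matrix of a projective plane of prime order $p$, with $v=p^2+p+1$ rows and columns. Change any set of its ones to zeros, and use the rows as effects. Distinct effects share at most one record. If a width-one read had four outcomes, the effects giving the last two would share the records returned in the first two. Hence $H_{\mathcal F}(1)\le3$ for all $2^{v(p+1)}$ such matrices.

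Suppose one of them has a description with $a=1$ in $\mathbb R^n$. Choose a point for each row, and replace each $G_u$ by one generic linear combination of its members. The matrix is then a zero pattern of $v^2$ fixed quadratic polynomials in the $v(2n+1)$ coordinates and coefficients.

A list of $N$ polynomials of degree at most $D$ in $w$ variables has at most $\binom{ND+w}{w}\le(ND+1)^w$ zero patterns (Rónyai et al., 2001). So at most $(2v^2+1)^{v(2n+1)}$ of the matrices have such a description. For fixed $n$ and large $p$, this is less than $2^{v(p+1)}$.

## B SEARCH PROCEDURE FOR CASCADES

Assume the derivations are listed explicitly and have size at most $a$. We implement Section 3.2 with the partitioning scheme of Lawler (1972).

Each node of the agent's unreduced test tree defines a *region*: the legal interventions whose runs reach it. A region is specified as in Eq. 3 by the sets $D$ and $S$ of records found deleted and surviving on the way to the node.

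**Algorithm B1. Minimum repair under cascading deletion**

1. Put the root in a priority queue, keyed by the size of a smallest member of its region.
2. If the queue is empty, report that no legal repair exists. Otherwise remove a node of least key and replay a smallest member $Z$ of its region.
3. If the replay succeeds, return $Z$ and the stored failed guards.
4. Otherwise store the guard. For each test on the replayed path at or below the removed node, form the child that was not taken, and enqueue it if its region is nonempty. Return to step 2.

Whenever step 2 begins, the queued regions and the replayed classes partition the legal interventions. Thus step 2 selects a cheapest uncovered intervention.

To find a smallest member of a region, start from $Z=\varnothing$. While some record of $D$ has a derivation disjoint from $Z$, branch on adding one of its at most $a$ sources. Abandon branches that would exceed size $k$. Among the terminal sets, which remove all of $D$, keep a smallest one that preserves $S$.

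Every member $Z'$ of the region contains a terminal set, obtained by always branching inside $Z'$. That set preserves $S$, because $R(Z)$ is monotone in $Z$. The procedure is therefore exact.

Its branching tree has at most $(k+1)a^k$ nodes, and each replay creates at most $m|M|$ regions. The computation per replay is thus $a^k$ times a polynomial in $m$, $k$, and the size of the provenance. By Theorem 3(a), there are at most $\binom{am+k}{k}$ replays.
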